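# A STRONG APPROXIMATION THEOREM FOR DISCOUNTED COSTS IN CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

The discounted cost of a finite controlled Markov chain is studied as a random function of the discount factor β. Stationary controls are assumed to give irreducible chains, and the average cost optimal one to be unique, aperiodic and of positive asymptotic variance. Under this control, for each γ < 1, a single Wiener process is shown to reproduce the cost almost surely up to an error $O(\exp(-(1-\beta)^{-\gamma}))$ as β → 1. This is impossible for γ = 1. For controls with regret $O(n^a)$, 0 < a < 1/2, the worst case critical exponent is (1 − 2a)/(1 + 2a), provided some state offers a choice of actions.

## 1. INTRODUCTION

The discounted cost $C(\beta)$ of a finite controlled Markov chain was investigated for $\beta\to1$ by Laušmanová [10]. She showed that it is asymptotically normal under the average cost optimal control, and that no control gives an asymptotically smaller distribution. Her proof embeds the cost in a Wiener process, separately for each $\beta$. One trajectory, however, determines the cost for all discount factors together. We ask whether one Wiener process $W$ can serve for all of them, and how small the error

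$$D(\beta)=C(\beta)-\frac{\theta}{1-\beta}-\sqrt\Delta\int_0^\infty\beta^t\,dW(t)\tag{1}$$

can be made. Here $\theta$ is the minimal average cost and $\Delta$ the corresponding asymptotic variance.

For uncontrolled sequences, the central limit theorem, the law of the iterated logarithm and strong approximations of discounted sums are found in [4], [3] and [14], respectively. Summation by parts converts an approximation of partial sums into one of discounted sums. With the Komlós–Major–Tusnády theorem [9], or its version for Markov chains [11], this gives an error $O(\log\frac1{1-\beta})$. For partial sums of independent, identically distributed, non-normal variables the logarithm cannot be improved [1]. We know of no earlier bound for (1) that tends to zero.

Under Assumptions 1–3 below we prove that for the optimal control and every $\gamma\in(0,1)$ there is a Wiener process with

$$D(\beta)=O\big(\exp(-(1-\beta)^{-\gamma})\big),\qquad\beta\to1,\quad\text{a.s.}\tag{2}$$

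No control permits $\gamma=1$. This appears to be new even for the series $\sum\pm\beta^n$ with independent signs. For a control with regret $O(n^a)$, $0<a<\frac12$, relation (2) is attainable whenever

$$\gamma<\frac{1-2a}{1+2a}.$$

If some state has two actions, there is such a control for which it fails at the endpoint. Finally, for arbitrary controls we obtain an almost sure form of the inequality of [10], with no remainder term.

A deterministic relative of (2) is Güntürk's theorem [5]. It states that a power series with coefficients in $[-\mu,\mu]$, $\mu<1$, can be matched by a series with coefficients $\pm1$ up to $O(e^{-\text{const}/(1-\beta)})$. There the signs may be chosen freely, whereas here both terms have prescribed distributions. Our approximation uses Lindeberg's replacement method together with the Hankel transform. The lower bounds use polynomials with a sharp peak, in the spirit of [2].

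## 2. PROBLEM FORMULATION

The chain $\{X_n\}$ has a finite state set $I$, a fixed initial state, and transition probabilities $p(i,i',z)$, where the action $z$ belongs to a finite set $Z(i)$. A control selects $Z_n$ as a function of $X_0,\dots,X_n$. It is stationary if $Z_n$ is a fixed function of $X_n$. For a given transition cost $c$ put

$$c_n=c(X_n,X_{n+1},Z_n),\qquad C(\beta)=\sum_{n=0}^\infty\beta^nc_n .$$

**Assumption 1.** Every stationary control gives an irreducible chain.

By [7] there are then constants $\theta$, $w_i$ such that for every $i$ the function

$$\varphi(i,z)=\sum_{i'}p(i,i',z)\big(c(i,i',z)+w_{i'}\big)-w_i-\theta$$

has minimum zero on $Z(i)$.

**Assumption 2.** For every $i$ this minimum is attained at a single point $\mathbf z(i)$.

Thus $\mathbf z$ is the average cost optimal stationary control. Let $P$ be its transition matrix, and let $\Delta=\lim n^{-1}\operatorname{var}(c_0+\dots+c_{n-1})$ under $\mathbf z$.

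**Assumption 3.** $P$ is aperiodic and $\Delta>0$.

The three assumptions are in force throughout. The first two are those of [10].

Write $\varphi_n=\varphi(X_n,Z_n)$ and call $R_n=\sum_{m<n}\varphi_m$ the regret. It is bounded above and below by positive multiples of the number of departures from $\mathbf z$. Under any control

$$c_n-\theta=\varphi_n+Y_n+w_{X_n}-w_{X_{n+1}},\tag{3}$$

where the $Y_n$ are bounded martingale differences.

We substitute $\beta=e^{-s}$, $0<s\le1$, and set

$$F(s)=\sum_{n=0}^\infty(c_n-\theta)e^{-sn},\qquad \hat W(s)=\int_0^\infty e^{-st}\,dW(t).$$

Then $D=F-\sqrt\Delta\,\hat W$. Since $(1-\beta)^{-\gamma}-s^{-\gamma}$ is bounded for $\gamma\le1$, we may replace $1-\beta$ by $s$ in (2).

Wiener processes are allowed to live on an extension of the probability space and need not be adapted. The constants in almost sure $O$-relations are random, and $\Xi$ denotes an almost surely finite random variable.

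## 3. COUPLING OF LAPLACE TRANSFORMS

The first proposition turns couplings that succeed with high probability into one that succeeds almost surely. Statements of this type are studied in [8], [12]; we include a proof for completeness.

**Proposition 1.** Let $\sim$ be a Borel equivalence relation on a Polish space. Suppose that two distributions $\mu,\nu$ have couplings with $\mathsf P[x\not\sim y]$ arbitrarily small. Then they have a coupling with $x\sim y$ a.s.

Proof. Call two finite measures *linked* if they are the marginals of a measure carried by $\{x\sim y\}$. Linking is transitive, by gluing along the common marginal. Subtract linked parts from $\mu$ and $\nu$ repeatedly, each time taking at least half of the supremal mass. This gives $\mu=\mu_0+\mu_1$ and $\nu=\nu_0+\nu_1$, where $\mu_0,\nu_0$ are linked and no nonzero measure below $\mu_1$ is linked to one below $\nu_1$.

Let $\mathcal R$ consist of the finite measures linked to some measure absolutely continuous with respect to $\mu_1$. This class is closed under linking and under countable sums of finite mass. It is also closed under passage to absolutely continuous finite measures (multiply the linking measure by the density).

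Put $\lambda=\mu+\nu$, and choose a Borel set $A$ of maximal $\lambda$-measure with $\lambda|_A\in\mathcal R$. Every member of $\mathcal R$ that is absolutely continuous with respect to $\lambda$ is carried by $A$. In particular $\mu_1(A^c)=0$. Also $\nu_1(A)=0$, for otherwise truncating a density and rescaling would produce nonzero linked measures below $\mu_1$ and $\nu_1$.

A measure carried by $\{x\sim y\}$ with marginals below $\lambda$ vanishes on $A\times A^c$ and on $A^c\times A$, because its restriction to either set has both marginals in $\mathcal R$. Hence $\mu_0(A)=\nu_0(A)$, and $\mu(A)-\nu(A)$ is the mass of $\mu_1$. In every coupling

$$\mathsf P[x\not\sim y]\ge\mathsf P[x\in A,\ y\notin A]\ge\mu(A)-\nu(A).$$

So $\mu_1=0$. □

Fix $\gamma\in(0,1)$ and define

$$a=\frac{1-\gamma}{2(1+\gamma)},\qquad\text{so that}\qquad\gamma=\frac{1-2a}{1+2a}.\tag{4}$$

Give the continuous functions on $(0,1]$ the topology of locally uniform convergence, and put

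$$\|G\|=\sup_{0<s\le1}\exp(s^{-\gamma})\,|G(s)|\in[0,\infty].$$

For random functions $G,G'$ and $\eta>0$ let

$$\rho(G,G')=\inf\mathsf P[\|G-G'\|=\infty],\qquad\rho_\eta(G,G')=\inf\mathsf E\min(1,\eta\|G-G'\|),$$

where the infima are over all couplings. Both satisfy the triangle inequality. Since $\|\cdot\|$ is lower semicontinuous, $\rho_\eta$ is lower semicontinuous under convergence in distribution. Consequently, if $G_j\to G$ in distribution, then

$$\rho(G_0,G)\le\rho_\eta(G_0,G)\le\sum_{j=0}^\infty\rho_\eta(G_j,G_{j+1}).\tag{5}$$

Next introduce

$$K(x)=\sum_{r=0}^\infty\frac{(-x)^r}{r!^2}=J_0(2\sqrt x),\qquad\mathcal LU(s)=\frac1s\int_0^\infty e^{-u/s}U(u)\,du .$$

We have $|K|\le1$ and $|K'|\le1$ on $[0,\infty)$, and $|K(x)|\le e^{2\sqrt{|x|}}$ everywhere. Termwise integration gives, for all real $t$,

$$\mathcal L[u\mapsto K(tu)](s)=e^{-st},\qquad\mathcal L[u\mapsto uK'(tu)](s)=-se^{-st}.\tag{6}$$

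Since $\sqrt xK'(x)=-J_1(2\sqrt x)$, Parseval's formula for the Hankel transform [13] reads

$$\int_0^\infty\Big(\int_0^\infty g(t)\sqrt{ut}\,K'(ut)\,dt\Big)^2du=\int_0^\infty g(t)^2dt.\tag{7}$$

Finally, if $B$ is a Wiener process, then $s^{-1}\int_0^\infty e^{-u/s}dB(u)$ has the same distribution as the function $\hat W$, both having covariance $1/(s+s')$. Thus the behaviour as $s\to0$ is governed by a short interval of values of $u$.

For $0<\delta\le1$ and $T\ge0$ put

$$\sigma(T)=\min(\delta,\,8T^{-2a}).$$

**Proposition 2.** Fix $\ell\ge1$ and $\kappa>0$. Let $U_0,U_1$ be random continuous functions with $|U_i(u)|\le\zeta_ie^{2\sqrt{\ell u}}$, and let $W,B$ be independent of them. Set

$$G_i(s)=e^{-sT}\big(\mathcal LU_i(s)+\sqrt\kappa\,\hat W(s)\big).$$

Let $d$ be the total variation distance between the distributions of the two processes $\int_0^uU_i+\sqrt\kappa B(u)$, $0\le u\le\sigma=\sigma(T)$. Then

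$$\rho_\eta(G_0,G_1)\le d+\eta\,\omega(T)\,\mathsf E(\zeta_0+\zeta_1),\tag{8}$$

where $\omega$ depends only on $\gamma,\delta,\ell$ and decreases faster than any power of $T$. Moreover,

$$d\le\kappa^{-1/2}\,\mathsf E\Big(\int_0^\sigma(U_0-U_1)^2du\Big)^{1/2}.\tag{9}$$

Suppose in addition that $U_i=\sum_rA^i_ru^r/r!^2$ with $|A^i_r|\le\zeta_i\ell^r$, and that the two vectors $(A^i_0,\dots,A^i_{k-1})$ have the same mixed moments up to degree $k$. Then

$$d\le\text{const.}\ \sigma^{(k+1)/2},\tag{10}$$

with a constant depending only on $k,\ell,\kappa$ and $\mathsf E\zeta_i^{k+1}$.

Proof. Represent $\hat W$ by means of $B$. Couple the two processes maximally on $[0,\sigma]$, and use the same increments of $B$ after $\sigma$. Note that $2\sqrt{\ell u}\le u/(2s)+2\ell s$. On the event that the processes agree on $[0,\sigma]$,

$$|G_0-G_1|(s)\le\frac{e^{-sT}}s\int_\sigma^\infty e^{-u/s}|U_0-U_1|\,du\le2e^{2\ell}(\zeta_0+\zeta_1)\,e^{-2x},\qquad x=\frac{sT}2+\frac\sigma{4s}.$$

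Clearly $x\ge\sqrt{T\sigma/2}$. We also claim that $x\ge s^{-\gamma}-\text{const}_\delta$.

If $\sigma=\delta$, the claim follows from $\gamma<1$. Otherwise, either $sT/2\ge s^{-\gamma}$, or $T<2s^{-1-\gamma}$. In the latter case (4) gives $\sigma/(4s)=2T^{-2a}/s\ge s^{-\gamma}$. This proves (8) with

$$\omega(T)=\text{const}_\delta\,\exp\big(-\sqrt{T\sigma(T)/2}\big).$$

Inequality (9) follows from the Cameron–Martin formula by averaging.

To prove (10), discard the terms with $r\ge k$. By (9) this costs at most $\text{const.}\,\sigma^{k+1/2}$. The remaining shifts lie in a $k$-dimensional subspace of $L^2(0,\sigma)$. In an orthonormal basis of that subspace we have to compare $N+h_0$ with $N+h_1$, where $N$ is standard normal in $\mathbb R^k$ and independent of $h_i$. Here $|h_i|\le\text{const.}\,\zeta_i\sqrt\sigma$, and $h_0,h_1$ have the same moments up to degree $k$.

Expand the density of $N+h$ in powers of $h$ up to degree $k$. The expected Taylor polynomials coincide, and the remainder has $L^1$ norm at most $\text{const.}\,|h|^{k+1}$. □

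The coupling just described depends measurably on parameters. We may therefore apply Proposition 2 conditionally, adding to $G_0$ and $G_1$ a common term determined by the conditioning.

## 4. AN AUXILIARY CHAIN

Proposition 2 requires a Gaussian component, which the cost does not possess. We obtain one by slightly changing the probabilities of finite paths. In this section all paths have positive probability under $P$, and their costs are those under $\mathbf z$.

For a path of length $\ell$ with costs $c_0,\dots,c_{\ell-1}$, and for an independent Wiener process, put

$$V_r=\sum_{n=0}^{\ell-1}(c_n-\theta)(\ell-n)^r,\qquad\Gamma_r=\int_0^\ell(\ell-t)^rdW(t).$$

Fix $k\ge2$ with $ak\ge1$, and write $V=(V_0,\dots,V_{k-1})$, $\Gamma=(\Gamma_0,\dots,\Gamma_{k-1})$. Let $\mathsf E_{ii'}$ refer to the chain with matrix $P$ conditioned to go from $i$ to $i'$ in $\ell$ steps.

**Proposition 3.** There exist $\ell$ with $P^\ell>0$ and $\kappa\in(0,\Delta)$ with the following property. For all $i,i'$ the paths of length $\ell$ from $i$ to $i'$ carry a strictly positive distribution, with expectation $\mathsf E'_{ii'}$, such that

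$$\mathsf E'_{ii'}\,Q(V+\sqrt\kappa\,\Gamma)=\mathsf E_{ii'}\,Q(V)\tag{11}$$

for every polynomial $Q$ of degree at most $k$.

Proof. Fix a state $o$. There are two loops at $o$ with the same length $n_1$ and different total costs. Otherwise, comparing repetitions of any two loops, we would find that all loops have the same mean cost. The centred partial sums would then be bounded, contrary to $\Delta>0$.

Take $n_0$ with $P^{n_0}>0$ and put $\ell=2n_0+k^2n_1$. Consider the paths that follow a fixed route from $i$ to $o$ in $n_0$ steps, make $k^2$ loops of either type, and follow a fixed route to $i'$. Their vectors $V$ form a set

$$\Big\{v+\sum_{h=1}^{k^2}\varepsilon_hu_h:\ \varepsilon_h\in\{0,1\}\Big\}.$$

The two loops have different total costs, so the $r$-th coordinate of $u_h$ is a polynomial in $h$ of exact degree $r$. Hence any $k$ of the vectors $u_h$ form a basis. Divide the $u_h$ into $k$ such bases.

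Suppose that a polynomial of degree $m$, $1\le m\le k$, vanishes on the above set. Take successive differences along $m$ vectors from distinct bases. This shows that its $m$-th derivative, a constant multilinear form, is zero, which is a contradiction. Thus no nonzero polynomial of degree at most $k$ vanishes at all values of $V$.

It follows that the linear map sending weights on the paths to the functional $Q\mapsto\sum(\text{weight})\,Q(V)$ is onto, and therefore open.

The operator $\mathcal A_\kappa Q(v)=\mathsf EQ(v+\sqrt\kappa\,\Gamma)$ on polynomials of degree at most $k$ tends to the identity as $\kappa\to0$. For small $\kappa$, the functional $Q\mapsto\mathsf E_{ii'}(\mathcal A_\kappa^{-1}Q)(V)$ is therefore given by weights close to the original positive ones. They sum to one, since $\mathcal A_\kappa1=1$. □

The *auxiliary chain* moves with matrix $P^\ell$ at the times $0,\ell,2\ell,\dots$. Given these states, its intermediate paths are drawn independently from the distributions of Proposition 3. Start it at $X_0$ and denote its costs by $c'_n$. With an independent Wiener process $W$ put

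$$H(s)=\sum_{n=0}^\infty(c'_n-\theta)e^{-sn}+\sqrt\kappa\,\hat W(s).$$

**Proposition 4.** $\rho(H,\sqrt\Delta\,\hat W)=0$.

Proof. The successive blocks of the auxiliary chain form a finite irreducible aperiodic Markov chain. By (11) for degrees one and two, its mean cost per unit time is $\theta$ and its asymptotic variance per unit time is $\Delta-\kappa$.

We use the theorem of Merlevède and Rio [11] in the following special case. For a stationary finite irreducible aperiodic chain, the partial sums of a centred function can be approximated a.s., with error $O(\log n)$, by a Wiener process multiplied by the asymptotic standard deviation. Our chain can be made to coalesce with a stationary copy. Hence

$$\sum_{n\le t}(c'_n-\theta)=\sqrt{\Delta-\kappa}\,W'(t)+\Theta(t),\qquad|\Theta(t)|\le\Xi\log(t+2),\tag{12}$$

with $(W',\Theta)$ independent of $W$. Replacing $\Theta$ by zero on $\{\Xi>M\}$ changes $\rho$ by at most $\mathsf P[\Xi>M]$. So we may assume that $\Xi$ is a constant.

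Put $I_0=[0,2)$, $T_0=0$, and $I_j=[2^j,2^{j+1})$, $T_j=2^{j-1}$ for $j\ge1$. Define

$$G_j(s)=\sqrt{\Delta-\kappa}\,\hat W'(s)+\sqrt\kappa\,\hat W(s)+\sum_{m<j}s\int_{I_m}e^{-st}\Theta(t)\,dt .$$

Then $G_0$ is distributed as $\sqrt\Delta\,\hat W$, and $G_j\to H$. By (6), $G_{j+1}-G_j=e^{-sT_j}\mathcal LU$, where

$$U(u)=-u\int_{I_j}\Theta(t)K'(u(t-T_j))\,dt,\qquad|U(u)|\le\text{const.}\,4^ju .$$

For $j\ge1$, formula (7) gives

$$\int_0^\sigma U^2du\le\sigma\int_{I_j}\frac{\Theta(t)^2}{t-T_j}\,dt\le\text{const.}\,(j+1)^2\sigma .$$

For $j=0$ the same final bound follows from the pointwise estimate.

Condition on $W'$, on $\Theta$, and on $W$ up to time $T_j$. From (8) and (9),

$$\rho_\eta(G_j,G_{j+1})\le\text{const.}\,\Big[(j+1)\sqrt{\sigma(T_j)}+\eta\,4^j\omega(T_j)\Big].$$

Insert this in (5) and let $\eta\to0$. The remaining series tends to zero as $\delta\to0$, by dominated convergence. □

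## 5. STATEMENT OF RESULTS

Recall that $\gamma\in(0,1)$ and $a\in(0,\frac12)$ are related by (4).

**Proposition 5.** Let Assumptions 1–3 hold, and let the control satisfy

$$\sum_{n=0}^\infty(n+1)^{-a}\varphi_n<\infty\quad\text{a.s.}\tag{13}$$

Then there is a Wiener process for which (2) holds. In particular, under $\mathbf z$ such a process exists for every $\gamma<1$.

Proof. Switch to $\mathbf z$ permanently as soon as the next action would make the sum (13) exceed $M$. For large $M$ this alters the cost with small probability only. Since we shall prove that $\rho(F,H)=0$, we may assume that the sum is bounded.

Put $T_j=(j+1)\ell$, and let $A_j$ be the event that the control departs from $\mathbf z$ in the block $j\ell\le n<T_j$. By Assumption 2,

$$\sum_jT_j^{-a}\,\mathsf P(A_j)<\infty.\tag{14}$$

We interpolate between $H$ and $F$ by two families of functions.

- $H_j$ is the sum $\sum(\text{cost}_n-\theta)e^{-sn}$ for the process that follows the given control until time $j\ell$ and then continues as the auxiliary chain, plus the independent term $\sqrt\kappa\int_{j\ell}^\infty e^{-st}dW(t)$.
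- $H_j^*$ is defined in the same way, except that block $j$ is generated by $P$ and the Gaussian term begins at $T_j$.

Then $H_0=H$, and $H_j\to F$ in distribution.

First compare $H_j$ with $H_j^*$. The history up to $j\ell$, the state at $T_j$ and the subsequent auxiliary chain have the same joint distribution in both. Condition on them. By (6), the contribution of block $j$ is $e^{-sT_j}\mathcal LU$, with

$$U(u)=\sum_r(V_r+\sqrt\kappa\,\Gamma_r)\frac{u^r}{r!^2}\quad\text{in }H_j,\qquad U(u)=\sum_rV_r\frac{u^r}{r!^2}\quad\text{in }H_j^*.$$

The path is drawn according to $\mathsf E'_{ii'}$ in the first case and $\mathsf E_{ii'}$ in the second. We have $|V_r|\le\text{const.}\,\ell^r$ and $|\Gamma_r|\le\ell^r\max_{t\le\ell}|W(t)|$. In view of (11), inequalities (8) and (10) give

$$\rho_\eta(H_j,H_j^*)\le\text{const.}\,\big[\sigma(T_j)^{(k+1)/2}+\eta\,\omega(T_j)\big].\tag{15}$$

Next compare $H_j^*$ with $H_{j+1}$. Let the two chains move together until the first departure from $\mathbf z$ in block $j$. If there is none, give them the same auxiliary continuation. Otherwise let them move independently until they occupy the same state at some multiple of $\ell$ not less than $T_j$, and together afterwards.

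Since $P^\ell>0$, the number of blocks needed is dominated by a geometric variable. The differences $e_n$ of the two cost sequences therefore vanish for $n<j\ell$, and $\zeta=\sum_n|e_n|$ satisfies $\mathsf E\zeta\le\text{const.}\,\mathsf P(A_j)$.

Condition on both chains. The two functions then differ by $e^{-sT_j}\mathcal LU$, where

$$U(u)=\sum_ne_nK((n-T_j)u),\qquad|U(u)|\le\zeta e^{2\sqrt{\ell u}}.$$

From (8) and (9),

$$\rho_\eta(H_j^*,H_{j+1})\le\text{const.}\,\big[\mathsf P(A_j)\sqrt{\sigma(T_j)}+\eta\,\omega(T_j)\big].\tag{16}$$

Insert (15) and (16) in (5) and let $\eta\to0$. This yields

$$\rho(H,F)\le\text{const.}\sum_j\Big[\sigma(T_j)^{(k+1)/2}+\mathsf P(A_j)\sqrt{\sigma(T_j)}\Big],$$

with a constant independent of $\delta$. Because $a(k+1)>1$ and (14) holds, the series tends to zero with $\delta$ by dominated convergence.

Together with Proposition 4 this gives $\rho(F,\sqrt\Delta\,\hat W)=0$. Apply Proposition 1 to the equivalence relation $\|G-G'\|<\infty$. We obtain a coupling with $\|F-\sqrt\Delta\,\hat W\|<\infty$ a.s. Drawing $W$ from its conditional distribution given $F$ realizes this coupling on an extension of the original space. □

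If $R_n=O(n^{a'})$ a.s. for some $a'<a$, then (13) holds. This gives the range of exponents announced in the introduction. The next proposition shows that the range cannot be enlarged.

**Proposition 6.** Let Assumptions 1–3 hold.

(i) Whatever the control and the constant $b>0$, no Wiener process satisfies $D(\beta)=O(e^{-b/(1-\beta)})$ a.s.

(ii) Suppose that some state has at least two actions. For every $a\in(0,\frac12)$ there is a control with $R_n\le\text{const.}\,n^a$ for which no Wiener process satisfies (2) with $\gamma=(1-2a)/(1+2a)$.

Proof. Let $\chi_m$ be the polynomial defined by $\chi_m(\cos\vartheta)=\sin m\vartheta/\sin\vartheta$. For $T>0$ put $L=T/m^2$ and

$$f(t)=x\,\big(\chi_m(\sqrt x)/m\big)^4,\qquad x=e^{-t/T}.$$

The recurrence $\chi_{m+1}(y)=2y\chi_m(y)-\chi_{m-1}(y)$ bounds the sum of the absolute values of the coefficients of $\chi_m$ by $(1+\sqrt2)^m$. Hence

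$$f(t)=\sum_{r=1}^{2m-1}a_re^{-rt/T},\qquad\sum_r|a_r|\le e^{4m}.\tag{17}$$

For $t\le0$ we have $f(t)\ge1$, and $f(0)=1$. For $t\ge0$,

$$0\le f(t)\le\min(1,L^2/t^2),\qquad|f'(t)|\le8/L.\tag{18}$$

The first bound follows from $|\chi_m(\sqrt x)|\le\min(m,(1-x)^{-1/2})$ and $x/(1-x)^2\le T^2/t^2$. The second is A. A. Markov's inequality for polynomials on $[0,1]$. In particular, $f\ge\frac12$ on $[0,L/16]$.

For a function $g(t)=\sum_rb_re^{-rt/T}$ set

$$\Sigma=\sum_{n=0}^\infty g(n)(c_n-\theta),\qquad N=\sqrt\Delta\int_0^\infty g\,dW .$$

Then

$$\Sigma-N=\sum_rb_r\,D(e^{-r/T}).\tag{19}$$

(i) Suppose that $|D(e^{-s})|\le\Xi e^{-b/s}$. Fix $L>8/b$, take $g=f$ with $T=Lm^2$, and let $m\to\infty$. By (17) and (19),

$$|\Sigma-N|\le\Xi\,e^{4m-bLm/2}\to0\quad\text{a.s.}$$

By (18), $|\Sigma|$ is bounded by a deterministic constant independent of $m$. But $N$ is normal with variance at least $\Delta L/64$. This is a contradiction.

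(ii) For all large $T$ of the form $2^j$ take

$$m=\lfloor T^{1/2-a}/8\rfloor,\qquad g(t)=f(t-T),\qquad\Lambda=M\sqrt L,$$

where the constant $M$ will be chosen below. Then $L\sim64\,T^{2a}=o(T)$ and $\sum|b_r|\le e^{6m}$.

We construct a control that steers $\Sigma$ towards a multiple of $\Lambda$. Fix a state $i_0$ and an action $z_0\ne\mathbf z(i_0)$. At time $T$ compute

$$S=\sum_{n<T}g(n)(c_n-\theta),$$

and let $\lambda$ be the least multiple of $\Lambda$ exceeding $S$. In the window $T\le n<T+L/16$, use $z_0$ at every visit to $i_0$ as long as

$$S+\sum_{T\le n'<n}g(n')\varphi_{n'}<\lambda .$$

In all other cases use $\mathbf z$.

Since $\frac12\le g\le1$ in the window, the regret incurred there is at most $2\Lambda+\text{const}$. Thus $R_n\le\text{const.}\,n^a$. The times between visits to $i_0$ have bounded conditional means, and only $O(\sqrt L)$ visits are needed. Hence, with probability tending to one, the level $\lambda$ is reached within the window, with bounded overshoot.

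By (18), the later windows contribute to $\sum_ng(n)\varphi_n$ at most

$$\text{const.}\sum_{h\ge1}\frac{(2^hT)^aL^2}{(2^h-1)^2T^2}=o(\sqrt L).$$

By (3), the part of $\Sigma$ not yet accounted for is

$$\xi=\sum_{n\ge T}g(n)Y_n+\sum_{n\ge T}g(n)(w_{X_n}-w_{X_{n+1}}).$$

The first sum has second moment at most $\text{const.}\,L$. Summation by parts and (18) bound the second sum by

$$\text{const.}\Big(1+\sum_{n\ge1}\min(1/L,\ L^2/n^2)\Big)\le\text{const.}\sqrt L .$$

Neither constant depends on $M$. So $\Sigma=\lambda+\xi+o(\sqrt L)$ with probability tending to one, and $\mathsf E\xi^2\le\text{const.}\,L$. For large $M$ we conclude that

$$\liminf_{T\to\infty}\mathsf E\cos(2\pi\Sigma/\Lambda)\ge\tfrac12 .\tag{20}$$

On the other hand, $g\ge1$ on $[0,T]$, and therefore

$$0\le\mathsf E\cos(2\pi N/\Lambda)\le\exp(-2\pi^2\Delta T/\Lambda^2)\to0.\tag{21}$$

Suppose now that (2) holds. Since $(\frac12+a)\gamma=\frac12-a$, formula (19) gives

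$$|\Sigma-N|\le\Xi\exp\big(6m-(T/2m)^\gamma\big)\le\Xi\exp\big((\tfrac34-4^\gamma)\,T^{1/2-a}\big)\to0\quad\text{a.s.}$$

This is incompatible with (20) and (21). □

The control in (ii) satisfies (13) with any larger value of $a$. Hence every number in $(0,1)$ is the exact critical exponent of some control.

Without any restriction on the regret, a one-sided statement remains true.

**Proposition 7.** Let Assumptions 1–3 hold. For every control there is a Wiener process such that, almost surely, for all $\beta$ sufficiently close to 1,

$$C(\beta)\ge\frac\theta{1-\beta}+\sqrt\Delta\int_0^\infty\beta^t\,dW(t).$$

Proof. We begin as in [10, Section 4], but without discounting. The Skorokhod representation for martingales (see [6, Appendix I]) gives

$$\sum_{m<n}Y_m=W_0\Big(\sum_{m<n}\tau_m\Big).$$

Here $\tau_m$ has a bounded conditional second moment, and its conditional mean is the conditional variance $c_2(X_m,Z_m)$ of $Y_m$.

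The average of $c_2$ under $\mathbf z$ is $\Delta$. Solving the corresponding Poisson equation, we obtain constants $v_i$ such that

$$c_2(X_m,Z_m)-\Delta=\psi_m+Y'_m+v_{X_m}-v_{X_{m+1}}.$$

The $Y'_m$ are bounded martingale differences. The term $\psi_m$ is bounded and vanishes when $Z_m=\mathbf z(X_m)$, so $|\psi_m|\le\text{const.}\,\varphi_m$. The strong law for martingales yields

$$\sum_{m<n}\tau_m-\Delta n=O(R_n+n^{3/5})\quad\text{a.s.}$$

By the Borel–Cantelli lemma,

$$|W_0(t)-W_0(t')|\le\Xi\sqrt{(1+|t-t'|)\log(2+t+t')}.$$

Since $R_n=O(n)$, it follows from (3) that

$$\sum_{m<n}(c_m-\theta)\ge W_0(\Delta n)+R_n-O\Big(\sqrt{(R_n+n^{3/5})\log n}\Big)\ge W_0(\Delta n)-O(n^{1/3}).$$

Put $W_1(t)=W_0(\Delta t)/\sqrt\Delta$. Summation by parts gives

$$F(s)\ge\sqrt\Delta\,\hat W_1(s)-O(s^{-1/3}).$$

The remainder can be absorbed into the Wiener process, as in the germ couplings of [8, Section 2.1]. The drift $t^{-3/5}1_{\{t>T\}}$ has $L^2$ norm tending to zero as $T\to\infty$. Its Laplace transform is $b_0s^{-2/5}+O(1)$, with $b_0>0$ independent of $T$.

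By the Cameron–Martin formula, $\hat W_1$ can therefore be coupled with $\hat W+b_0s^{-2/5}$ so that their difference is bounded with probability arbitrarily close to one. By Proposition 1 this can be achieved almost surely. Then

$$F(s)-\sqrt\Delta\,\hat W(s)\ge\sqrt\Delta\,b_0s^{-2/5}-O(s^{-1/3}),$$

which is positive for small $s$. □

Under Assumption 3, Proposition 7 implies the limit inequality of [10, Proposition 2]. As $\gamma\to0$, the exponent $a$ in (13) tends to $\frac12$, the borderline of the regret condition for asymptotic normality in [10, Proposition 3].

Any two controls satisfying (13) can be coupled through the same $W$, so that their discounted costs differ by $O(\exp(-(1-\beta)^{-\gamma}))$ almost surely. This holds even when the difference of their expected costs tends to infinity, since the random constant need not be integrable. Proposition 6(i) concerns a deterministic $b$. We have not decided whether an error $O(e^{-b/(1-\beta)})$ with a random $b>0$ can be attained.

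## REFERENCES

[1] P. Bártfai: Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. Studia Sci. Math. Hungar. *1* (1966), 161–168.

[2] P. Borwein, T. Erdélyi and G. Kós: Littlewood-type problems on [0, 1]. Proc. London Math. Soc. *79* (1999), 22–46.

[3] A. Bovier and P. Picco: A law of the iterated logarithm for random geometric series. Ann. Probab. *21* (1993), 168–184.

[4] H. U. Gerber: The discounted central limit theorem and its Berry–Esséen analogue. Ann. Math. Statist. *42* (1971), 389–392.

[5] C. S. Güntürk: Approximation by power series with ±1 coefficients. arXiv:math/0503373 (2005).

[6] P. Hall and C. C. Heyde: Martingale Limit Theory and Its Application. Academic Press, New York 1980.

[7] R. A. Howard: Dynamic Programming and Markov Processes. Technology Press and John Wiley, New York 1960.

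[8] A. Q. Jaffe: A strong duality principle for equivalence couplings and total variation. arXiv:2207.14239 (2022).

[9] J. Komlós, P. Major and G. Tusnády: An approximation of partial sums of independent RV's, and the sample DF, I and II. Z. Wahrsch. Verw. Gebiete *32* (1975), 111–131; *34* (1976), 33–58.

[10] M. Laušmanová: A vanishing discount limit theorem for controlled Markov chains. Kybernetika *25* (1989), 5, 366–374.

[11] F. Merlevède and E. Rio: Strong approximation for additive functionals of geometrically ergodic Markov chains. Electron. J. Probab. *20* (2015), 1–27.

[12] L. Pratelli and P. Rigo: Some duality results for equivalence couplings and total variation. Electron. Commun. Probab. *29* (2024).

[13] E. C. Titchmarsh: Introduction to the Theory of Fourier Integrals. Second edition. Clarendon Press, Oxford 1948.

[14] L.-X. Zhang: Strong approximation theorems for geometrically weighted random series and their applications. Ann. Probab. *25* (1997), 1621–1635.
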